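\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Teff}{T_{\mathrm{eff}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Description length and regret in multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cohen and Li showed that the number of arms $n$ disappears from the leading term of the adversarial bandit regret when the losses are sparse or have small variation. We show that these are two cases of a general law. Fix any code for sequences, and let $H$ be the sum over the arms of the description length of the arm's loss sequence, plus the squared error if the description is approximate. We prove that (i) against an oblivious adversary one can obtain regret $\tilde{O}(\sqrt{H}+n)$, without knowing $H$; (ii) for binary losses, \emph{every} regret bound $\sqrt{\phi}$ that can be guaranteed with full information for one arm against an announced alternative extends to $n$ arms with bandit feedback, in the form $\tilde{O}(\sqrt{\phi_1+\dots+\phi_n}+n)$; and (iii) the horizon in the classical $\sqrt{nT}$ bound can be replaced by the VC dimension, or its scale-sensitive analogue, of the set of sequences that an arm may follow. The strategy does not try to make the variance of its loss estimates small. It pays for this variance by learning to predict a single randomly chosen arm.
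\end{abstract}

\section{Introduction}

This paper asks which regularities of the losses can be exploited with bandit feedback. The game has $n\geq 2$ arms and $T\geq 2$ rounds. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$ in advance. In round $t$ the player picks an arm $a_t$, possibly at random, and sees only $\ell_t(a_t)$. The regret is
\[
R_T=\E\sum_{t=1}^T\ell_t(a_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i),
\]
and its minimax value is of order $\sqrt{nT}$ for $T\geq n$. We call $\ell(i)=(\ell_1(i),\dots,\ell_T(i))$ the \emph{trajectory} of arm $i$. Losses in $[-1,1]$ are covered by an affine change of variables.

\citet{BCL18} proved two bounds of the form
\begin{equation}\label{eq:form}
R_T=\tilde{O}\Bigg(\sqrt{\sum_{i=1}^n\phi(\ell(i))}+n\Bigg).
\end{equation}
In their sparsity bound $\phi(z)$ is the squared Euclidean distance from $z$ to a fixed constant sequence. In their variation bound it is the squared distance to the nearest constant sequence. The worst case bound is \eqref{eq:form} with $\phi=T$. The point of \eqref{eq:form} is that each arm is charged for its own complexity, with no factor of $n$ in front, even though a typical arm is observed once in $n$ rounds. For which other functions $\phi$ is this possible? Here are three versions of the question.

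\medskip\noindent
\textbf{Path length, \citet{BLLW19}.} Let $V_1=\sum_t\|\ell_t-\ell_{t-1}\|_1$. \citet{WL18} obtained a regret with leading term $\sqrt{nV_1}$. \citet{BLLW19} showed that this is optimal against adaptive adversaries. Against oblivious ones they obtained $\tilde{O}(n^{1/3}V_1^{1/3}T^{1/6}+n^2)$, and they expected $\sqrt{V_1}$ to be achievable.\footnote{\citet{Zha26} recently obtained a bound in terms of the \emph{squared} path length. For real-valued losses that drift slowly this quantity can be smaller than the ones considered here, and we do not recover that result.}

\medskip\noindent
\textbf{Predictable sequences, \citet{RS13}.} Let $m_t(i)$ be a prediction computed by some rule from $\ell_1(i),\dots,\ell_{t-1}(i)$. With full information the regret is at most of order $(\log(n)\sum_t\|\ell_t-m_t\|_2^2)^{1/2}$. A bandit player cannot compute $m_t$. If the rule is an average then one can estimate it by sampling \citep{HK11}, but a general rule may depend on every entry that the player has missed.

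\medskip\noindent
\textbf{Arbitrary data-dependent bounds.} With full information there are general criteria for deciding whether a proposed regret bound is achievable \citep{Cov65,FRS15}. Bandit bounds of the form \eqref{eq:form} have instead been proved one at a time. Is there a principle that carries all of them over from full information?

\medskip
We prove that \eqref{eq:form} holds whenever $\phi$ is a description length. This gives the $\sqrt{V_1}$ bound for all losses, and it answers the second and third questions for binary losses. For a general description length, the best bound that we know how to derive from earlier work loses a factor $\sqrt{n}$ in the leading term (Section~\ref{sec:bandit}).

The main new idea is to let half of the rounds concentrate on one arm, drawn at random at the start and hidden from the learning algorithm. That arm is observed often enough to become predictable. On average over the draw, the gain from predicting it cancels the variance of the loss estimates of \emph{all} the arms.

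\subsection{Main results}

A \emph{code} is a function $K:[0,1]^T\to[0,\infty]$ that is finite on a nonempty countable set and satisfies Kraft's inequality $\sum_u e^{-K(u)}\leq 1$. The codeword lengths of any prefix code, measured in nats, are an example.

\begin{theorem}\label{th:code}
For any codes $K_1,\dots,K_n$ there is a bandit strategy such that, for every loss sequence,
\[
R_T\leq C\log(n)\log(T)\left(\sqrt{H}+n\log(n)\right),
\qquad H=\sum_{i=1}^n\inf_u\Big(K_i(u)+\|\ell(i)-u\|_2^2\Big).
\]
\end{theorem}

A code with one codeword gives the sparsity bound of \citet{BCL18}, and a grid of $T$ constant sequences gives their variation bound, both with worse logarithmic factors. The theorem also applies to trajectories that are dense and change in every round. If each arm is periodic with its own unknown period at most $k$, or is produced from a $k$-bit seed by a known generator, the regret is $\tilde{O}(\sqrt{nk}+n)$. For binary losses one can even take $K_i$ to be prefix Kolmogorov complexity.

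For the second question, let the losses be binary and let $m_t(i)\in[0,1]$ be any function of the whole past of arm $i$. A trajectory is determined by the set of rounds in which the rounded prediction is wrong. If $M$ denotes the size of this set, then $(M+1)\log(2T)$ is a code, and $M\leq 4\sum_t(\ell_t(i)-m_t(i))^2$. Hence
\[
R_T=\tilde{O}\Bigg(\sqrt{\sum_{t=1}^T\|\ell_t-m_t\|_2^2}+n\Bigg),
\]
although the player may never be able to evaluate $m_t$.

Theorem~\ref{th:code} comes from a reduction to one-dimensional prediction. A \emph{forecaster} is a deterministic rule that receives labels $y_t\in[0,1]$ at the end of some of the rounds. In each round $t$ it outputs a forecast $f_t\in[0,1]$, which depends on $t$ and on the earlier labels and their dates. We say that it \emph{$\rho$-tracks $z\in[0,1]^T$ at cost $h$} if, for every set $S\subseteq[T]$ of labelled rounds and all labels $(y_t)_{t\in S}$,
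\begin{equation}\label{eq:track}
\sum_{t\in S}(f_t-y_t)^2\leq h+\rho\sum_{t\in S}(z_t-y_t)^2 .
\end{equation}

\begin{theorem}\label{th:reduction}
Given $\rho\geq 1$ and forecasters $F_1,\dots,F_n$, there is a bandit strategy with the following property. If $F_i$ $\rho$-tracks $\ell(i)$ at cost $h_i$ for each $i$, then
\[
R_T\leq C\rho\log(n)\log(T)\Bigg(\sqrt{\sum_{i=1}^n h_i}+n\log(n)\Bigg).
\]
The strategy does not know the $h_i$. In each round it uses $n+1$ forecasts for that round, $2n$ one-dimensional integrals and $O(n^2)$ other operations.
\end{theorem}

For example, the forecaster that repeats its last label $6$-tracks every $z$ at cost $1+3W(z)$, where
\[
W(z)=\max_{t_1<\dots<t_r}\sum_{k<r}(z_{t_{k+1}}-z_{t_k})^2 .
\]
This follows from $(a+b+c)^2\leq 3(a^2+b^2+c^2)$. We have $W(z)\leq\sum_t|z_t-z_{t-1}|$, and $W(z)\leq 4\sum_t(z_t-\mu)^2$ for every $\mu\in\R$. So one explicit strategy attains the sparsity bound, the variation bound and $\tilde{O}(\sqrt{V_1}+n)$ together.

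We turn to the third question. In the \emph{one-arm game}, a price $w_t\in[0,1]$ is announced at the start of round $t$. The player chooses between paying $w_t$ and paying an unknown loss $z_t\in\{0,1\}$, and then sees $z_t$ in either case. The regret is the expected total payment minus $\min(\sum_t z_t,\sum_t w_t)$. Call $\phi:\{0,1\}^T\to[1,\infty)$ \emph{attainable} if some strategy has regret at most $\sqrt{\phi(z)}$ for all fixed sequences $z$ and $w$.

\begin{theorem}\label{th:transfer}
If $\phi_1,\dots,\phi_n$ are attainable, then there is a bandit strategy such that, for all binary losses,
\[
R_T=\tilde{O}\Bigg(\sqrt{\sum_{i=1}^n\phi_i(\ell(i))}+n\Bigg).
\]
Moreover, attainable functions and codes coincide up to logarithmic factors. If $\phi$ is attainable then $65\log(T+1)\phi$ is a code, and if a code $K$ is finite on $\{0,1\}^T$ then $C\log^2(T)(1+K)$ is attainable.
\end{theorem}

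Our last result concerns real-valued trajectories from a known nonempty set $\cC\subseteq[0,1]^T$. Recall that $S\subseteq[T]$ is \emph{$\gamma$-shattered} if there is $w\in\R^S$ such that, for every $\epsilon\in\{-1,1\}^S$, some $z\in\cC$ has $\epsilon_t(z_t-w_t)\geq\gamma$ for all $t\in S$. Define the effective horizon
\[
\Teff=\sup\{\gamma^2|S|:\ \gamma>0,\ S\text{ is $\gamma$-shattered}\}.
\]
For $\cC\subseteq\{0,1\}^T$ this is a quarter of the VC dimension. Let $R(\cC,S)$ be the minimax regret when all $n$ trajectories lie in $\cC$ and only the rounds in $S$ are played.

\begin{theorem}\label{th:horizon}
For every $\cC$ and every $S$, in particular for $S=[T]$, one has $R(\cC,S)\leq\tilde{O}(\sqrt{n\Teff}+n)$. If $\cC$ is convex or $\cC\subseteq\{0,1\}^T$, then $\max_S R(\cC,S)\geq\frac1{10}(\sqrt{n\Teff}-n)$.
\end{theorem}

Section~\ref{sec:obstacles} shows that Theorem~\ref{th:code} fails by a factor $\sqrt{n}$, up to logarithms, if the adversary is adaptive or if the arms are encoded jointly. Our bounds hold in expectation, and we do not know whether they hold with high probability. The strategies are computationally efficient only when the forecasters are.

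\subsection{Notation}

The letter $C$ denotes numerical constants, and $\tilde{O}$ hides powers of $\log(nT)$. We write $e_1,\dots,e_n$ for the canonical basis. For $\eta>0$ and $L\in\R^n$ we define two probability vectors,
\[
P_\eta(L)(i)=\frac{e^{-\eta L(i)}}{\sum_j e^{-\eta L(j)}},
\qquad
X_\eta(L)=\int_0^1P_{\beta\eta}(L)\,d\beta .
\]
Thus $X_\eta$ is the exponential weights distribution with a learning rate drawn uniformly from $[0,\eta]$.

\section{Reminders on learning with hints}

\subsection{Full information strategies}

We use the standard analysis of exponential weights with hints \citep{RS13}, in a form that allows large losses of either sign.

\begin{lemma}\label{lem:hedge}
Let $\eta_1\geq\dots\geq\eta_T>0$ and $g_t,b_t\in\R^n$. Put $L_t=\sum_{s\leq t}g_s$, $\xi_t=g_t-b_t$ and $p_t=P_{\eta_t}(L_{t-1}+b_t)$. Then for every arm $i^*$,
\[
\sum_{t=1}^T(p_t-e_{i^*})\cdot g_t\leq\frac{\log n}{\eta_T}+\sum_{t=1}^T\frac{\eta_t}{2}\sum_{i=1}^np_t(i)\,\xi_t(i)^2e^{\eta_t|\xi_t(i)|}.
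\]
\end{lemma}

\begin{proof}
The function $\Psi_\eta(L)=-\frac1\eta\log\big(\frac1n\sum_ie^{-\eta L(i)}\big)$ is concave in $L$ with gradient $P_\eta(L)$, and it is nonincreasing in $\eta$. Concavity gives $p_t\cdot b_t\leq\Psi_{\eta_t}(L_{t-1}+b_t)-\Psi_{\eta_t}(L_{t-1})$. From $\log y\leq y-1$ and $e^{-y}\leq 1-y+\frac{y^2}{2}e^{|y|}$ we get
\[
p_t\cdot\xi_t\leq\Psi_{\eta_t}(L_t)-\Psi_{\eta_t}(L_{t-1}+b_t)+\frac{\eta_t}{2}\sum_ip_t(i)\,\xi_t(i)^2e^{\eta_t|\xi_t(i)|}.
\]
Add the two inequalities and sum over $t$. By monotonicity in $\eta$, the terms in $\Psi$ sum to at most $\Psi_{\eta_T}(L_T)\leq L_T(i^*)+\log(n)/\eta_T$.
\end{proof}

\subsection{Bandit strategies}\label{sec:bandit}

With bandit feedback one draws $a_t$ from a distribution $x_t$ and uses the unbiased estimate $b_t+\frac{\ell_t(a_t)-b_t(a_t)}{x_t(a_t)}e_{a_t}$. With the logarithmic barrier as regularizer and $\eta$ below a numerical constant, \citet{WL18} obtain
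\[
R_T\leq C\Big(\frac{n\log T}{\eta}+\eta\,\E\sum_t(\ell_t(a_t)-b_t(a_t))^2\Big).
\]
In the setting of Theorem~\ref{th:reduction}, one can take $b_t(i)$ to be the forecast of $F_i$ trained on the observations of arm $i$. The sum is then at most $\sum_ih_i$, and the regret is $\tilde{O}(\sqrt{n\sum_ih_i}+n)$. Our task is to remove the factor $n$ under the root.

\section{From forecasting to bandits}

Sections~\ref{sec:obstacles} and~\ref{sec:intuition} explain the difficulties and the ideas. The proof of Theorem~\ref{th:reduction} in Section~\ref{sec:proof} does not depend on them.

\subsection{Obstacles}\label{sec:obstacles}

Three natural strengthenings of Theorem~\ref{th:code} are false. Take $T\geq n$.

First, the additive term $n$ is needed. If one unknown arm always has loss $0$ and the others always have loss $1$, then $H=O(n)$ and the regret is $\Omega(n)$.

Second, the arms must be encoded separately. In the $\Omega(\sqrt{nT})$ lower bound of \citet{ACFS02}, let all the suboptimal arms share one Bernoulli trajectory. This does not change the law of what the player sees, and the whole loss matrix now takes $2T+\lceil\log_2n\rceil$ bits. Noise shared between arms was used in a similar way by \citet{GL16}.

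Third, the adversary must be oblivious. \citet{BLLW19} give an adaptive adversary with binary losses, $V_1=O(T)$ and regret $\Omega(\sqrt{nT})$. Listing the rounds in which each arm changes gives $H=O(T\log T)$.

The following informal example shows why better loss estimates are not enough. Let each trajectory be a $k$-wise independent Bernoulli sequence, which takes $O(k\log T)$ bits. Let the arms be independent, let $T=nk/100$, and give one arm an advantage of order $k^{-1/2}$. Few arms can be pulled more than $k$ times, and the others look like fresh noise. So the player will usually fail to find the best arm, whose total advantage is of order $n\sqrt{k}$. Yet Theorem~\ref{th:code} promises regret $\tilde{O}(\sqrt{nk}+n)$. The way out is to pull one arm until its seed is known, and from then on to play it only when its loss is $0$. In this way the player beats the best arm without finding it.

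\subsection{Intuition for the strategy}\label{sec:intuition}

Suppose for now that $x_t$ is uniform. With a hint $b_t$ common to all arms, exponential weights pays about $\eta\sum_i(\ell_t(i)-b_t)^2$ per round. This has two sources: the arms disagree with each other, and $b_t$ misses their common value.

To learn the common value, we give each observed loss to \emph{all} the forecasters, whichever arm it came from, and we average their forecasts. By \eqref{eq:track} this costs $\eta\sum_ih_i$ in total, plus more disagreement.

To pay for the disagreement, we draw a \emph{focus arm} $\sigma$ once and for all, and we play it in a constant fraction of the rounds. Its total forecast error is then $O(h_\sigma)$. In these rounds we move to a random arm with probability proportional to the forecast. Averaged over $\sigma$, the gain is proportional to the covariance across arms between forecasts and losses. Up to the forecast error, this is the disagreement. The data from these rounds never enter $x_t$, so $\sigma$ remains uniform given $x_t$, and favoring it costs nothing on average. The idea of cancelling a variance term by biasing the play is due to \citet{BLLW19}, who favor the most recently played arm; it was refined by \citet{Zha26}.

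For general $x_t$ we couple arms $i$ and $j$ with weight about $\min(x_t(i),x_t(j))$, which is a rate at which each can supply labels to the other. The argument then pays for the error of arm $i$ only with weight $\sum_j\min(x_t(i),x_t(j))$, and this can be much less than $1$. So we need a learning rule that is less sensitive to unlikely arms. The hybrid regularizer of \citet{BCL18} reduces the sensitivity below a fixed probability threshold. Here the threshold must depend on the weights of the other arms, and the map $X_\eta$ achieves this. Mixtures over learning rates have been used for other purposes, for example by \citet{KvE15}.

\subsection{Proof of Theorem \ref{th:reduction}}\label{sec:proof}

In this section $H=\sum_ih_i$. Set
\[
\lambda=2+\log n,\qquad\tau=1+\log T,\qquad\Lambda=300\rho\lambda,\qquad U_0=\tau(2\Lambda n)^2,\qquad\tilde{L}_0=0 .
\]
The player draws $\sigma$ uniformly from $[n]$. It runs one \emph{shared} copy of each $F_j$, with forecast $f_t(j)$, and one further \emph{private} copy of $F_\sigma$, with forecast $m_t$. At the start of round $t$ it computes, in this order,
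\begin{align*}
\eta_t&=\sqrt{\tau/U_{t-1}}, &
\bar{x}_t&=X_{\eta_t}(\tilde{L}_{t-1}),\\
c_t(i,j)&=\tfrac12\min(\bar{x}_t(i),\bar{x}_t(j)), &
q_t(i)&=\sum_{j=1}^nc_t(i,j),\\
b_t(i)&=\frac1{q_t(i)}\sum_{j=1}^nc_t(i,j)f_t(j), &
x_t&=X_{\eta_t}(\tilde{L}_{t-1}+b_t).
\end{align*}
The sequence $U_t$, defined below, is nondecreasing, so $\alpha_t:=\Lambda n\eta_t\leq 1/2$. This tuning of $\eta_t$ follows \citet{ACG02}. Since $b_t\in[0,1]^n$, each ratio $x_t(i)/\bar{x}_t(i)$ lies in $[e^{-\eta_t},e^{\eta_t}]\subseteq[1/2,2]$. Therefore
\begin{equation}\label{eq:c}
\tfrac14\min(x_t(i),x_t(j))\leq c_t(i,j)\leq\min(x_t(i),x_t(j)),\qquad q_t(i)\leq\min\big(\tfrac12,nx_t(i)\big).
\end{equation}
In particular $r_t=(x_t-q_t/n)/(1-\sum_iq_t(i)/n)$ is a probability vector. A fair coin now decides the type of the round.

\medskip\noindent
\textbf{Learning round.} Play $a_t\sim x_t$ and set
\[
\tilde{\ell}_t=b_t+2\,\frac{\ell_t(a_t)-b_t(a_t)}{x_t(a_t)}\,e_{a_t}.
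\]
Form a set $J_t$ by including each $j\in[n]$ independently with probability $c_t(a_t,j)/x_t(a_t)$. Give the label $\ell_t(a_t)$ to the shared copy of $F_j$ for each $j\in J_t$.

\medskip\noindent
\textbf{Focus round.} Set $\tilde{\ell}_t=b_t$ and $J_t=\emptyset$, and do exactly one of the following.
\begin{itemize}
\item With probability $(1-\alpha_tm_t)\,q_t(\sigma)$, play $\sigma$ and give the label $\ell_t(\sigma)$ to the private copy.
\item For each $j\in[n]$, with probability $\alpha_tm_t\,c_t(\sigma,j)$, play $j$.
\item With probability $1-q_t(\sigma)$, play an arm drawn from $r_t$.
\end{itemize}

After a round of either type, set
\[
\tilde{L}_t=\tilde{L}_{t-1}+\tilde{\ell}_t,\qquad v_t=\sum_{j\in J_t}(\ell_t(a_t)-f_t(j))^2,\qquad U_t=U_{t-1}+v_t .
\]
Note that $v_t\leq n\leq U_0$, so $U_t\leq 2U_{t-1}$ and $U_T\leq(1+T)U_0$.

Let $\cG_t$ be generated by the coins of the rounds up to $t$ and by the pairs $(a_s,J_s)$ of the learning rounds up to $t$. Write $\E_t=\E[\,\cdot\mid\cG_{t-1}]$. The quantities $\eta_t,c_t,q_t,f_t,b_t,x_t,r_t$ are $\cG_{t-1}$-measurable, and $\E_t\tilde{\ell}_t=\ell_t$. The losses are fixed, and nothing observed in a focus round is used in a learning round. Hence \emph{$\sigma$ is independent of $\cG_T$}. All random variables take finitely many values.

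The following lemma is the property of $X_\eta$ that we need. We first use it to prove the theorem.

\begin{lemma}\label{lem:temper}
Let $L\in\R^n$, $0<\eta\leq 1/(4n\lambda)$ and $x=X_\eta(L)$. Then for every $i$,
\[
\int_0^1\beta\,P_{\beta\eta}(L)(i)\,e^{2\beta\eta/x(i)}\,d\beta\leq 7\lambda\,x(i)\sum_{j=1}^n\min(x(i),x(j)).
\]
\end{lemma}

We measure disagreement with the positive semidefinite form
\[
\cE_t(y,z)=\frac12\sum_{i,j}c_t(i,j)(y(i)-y(j))(z(i)-z(j))=\sum_{i,j}c_t(i,j)\,y(i)\,(z(i)-z(j)),
\]
where the equality uses the symmetry of $c_t$. Put
\[
A=\E\sum_{t=1}^T\eta_t\,\cE_t(\ell_t,\ell_t).
\]
This quantity can be far larger than $\sqrt{H}$. It appears with a positive sign in Step 3 and with a negative sign in Step 4.

\medskip\noindent
\textbf{Step 1: two consequences of sharing labels.} The probability that round $t$ is a learning round with $a_t=i$ and $j\in J_t$, given $\cG_{t-1}$, is $c_t(i,j)/2$. So $2\E_tv_t=\sum_{i,j}c_t(i,j)(\ell_t(i)-f_t(j))^2$. We claim that
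\begin{equation}\label{eq:two}
\sum_iq_t(i)(\ell_t(i)-b_t(i))^2\leq 2\E_tv_t
\qquad\text{and}\qquad
\cE_t(\ell_t,\ell_t)\leq 2\E_tv_t .
\end{equation}
The first is Jensen's inequality. For the second, every $G\subseteq[n]$ satisfies
\[
\frac12\sum_{i,j\in G}(\ell_t(i)-\ell_t(j))^2=|G|\min_{y\in\R}\sum_{i\in G}(\ell_t(i)-y)^2\leq\sum_{i,j\in G}(\ell_t(i)-f_t(j))^2 .
\]
Apply this to $G=\{i:\bar{x}_t(i)/2>s\}$ and integrate over $s>0$.

\medskip\noindent
\textbf{Step 2: the regret of $x_t$.} Let $i^*$ be a best arm and $\Delta_t=\ell_t-b_t\in[-1,1]^n$. For $\beta\in(0,1]$ let $p_t^\beta=P_{\beta\eta_t}(\tilde{L}_{t-1}+b_t)$, so that $x_t=\int_0^1p_t^\beta\,d\beta$. Coordinate $i$ of $\tilde{\ell}_t-b_t$ equals $2\Delta_t(i)/x_t(i)$ with conditional probability $x_t(i)/2$, and is zero otherwise. Lemma~\ref{lem:hedge} with $g_t=\tilde{\ell}_t$ and rates $\beta\eta_t$ therefore gives
\[
\E\sum_t(p_t^\beta-e_{i^*})\cdot\ell_t\leq\E\frac{\log n}{\beta\eta_T}+\E\sum_t\eta_t\sum_i\frac{\Delta_t(i)^2}{x_t(i)}\,\beta\,p_t^\beta(i)\,e^{2\beta\eta_t/x_t(i)} .
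\]
Integrate this over $\beta\in[1/T,1]$. For $\beta<1/T$, use that the left side is at most $T$. Since $\eta_t\leq 1/(2\Lambda n)\leq 1/(4n\lambda)$, Lemma~\ref{lem:temper} applies. Together with \eqref{eq:c} and then \eqref{eq:two}, it yields
\begin{align*}
\E\sum_t(x_t-e_{i^*})\cdot\ell_t
&\leq 1+\E\frac{\lambda\tau}{\eta_T}+28\lambda\,\E\sum_t\eta_t\sum_iq_t(i)\Delta_t(i)^2\\
&\leq 1+\lambda\,\E\sqrt{\tau U_T}+56\lambda\,\E\sum_t\eta_tv_t .
\end{align*}
From $U_t\leq 2U_{t-1}$ we get $\eta_tv_t\leq(1+\sqrt2)\sqrt{\tau}\,(\sqrt{U_t}-\sqrt{U_{t-1}})$. Hence
\begin{equation}\label{eq:step2}
\E\sum_t(x_t-e_{i^*})\cdot\ell_t\leq 150\lambda\,\E\sqrt{\tau U_T}.
\end{equation}

\medskip\noindent
\textbf{Step 3: the shared forecasters.} Let $\delta_t=\sum_{j\in J_t}(\ell_t(a_t)-\ell_t(j))^2$. As in Step 1, $\E_t\delta_t=\cE_t(\ell_t,\ell_t)$. Apply \eqref{eq:track} to the shared copy of $F_j$, with $z=\ell(j)$ and $S=\{t:j\in J_t\}$, and sum over $j$. For every outcome of the game this gives
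\[
U_T\leq U_0+H+\rho\sum_t\delta_t .
\]
It follows that $\sqrt{U_T}\leq\sqrt{U_0+H}+\rho\sum_t\delta_t/\sqrt{U_T}$. Indeed, this is clear if $U_T\leq U_0+H$, and otherwise we divide by $\sqrt{U_T}$. Since $\sqrt{\tau/U_T}\leq\eta_t$, we obtain $\E\sqrt{\tau U_T}\leq\sqrt{\tau(U_0+H)}+\rho A$. With \eqref{eq:step2} and the choice of $\Lambda$,
\begin{equation}\label{eq:step3}
\E\sum_t(x_t-e_{i^*})\cdot\ell_t\leq 150\lambda\sqrt{\tau(U_0+H)}+\frac{\Lambda}{2}A .
\end{equation}

\medskip\noindent
\textbf{Step 4: the gain in the focus rounds.} Given $\sigma$ and the whole past, the expected loss of a learning round is $x_t\cdot\ell_t$, and that of a focus round is
\[
(1-q_t(\sigma))\,r_t\cdot\ell_t+q_t(\sigma)\ell_t(\sigma)-\alpha_tm_t\sum_jc_t(\sigma,j)(\ell_t(\sigma)-\ell_t(j)).
\]
Given $\cG_{t-1}$ the arm $\sigma$ is uniform. So the first two terms average to $x_t\cdot\ell_t$, by the definition of $r_t$. Let $\mu_t(i)=\E[m_t\mid\cG_{t-1},\sigma=i]$. The third term averages to $-\frac{\alpha_t}{n}\cE_t(\mu_t,\ell_t)$. Taking the coin into account,
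\begin{equation}\label{eq:step4}
\E\sum_t\ell_t(a_t)=\E\sum_tx_t\cdot\ell_t-\frac{\Lambda}{2}A+\frac{\Lambda}{2}\,\E\sum_t\eta_t\,\cE_t(\ell_t-\mu_t,\ell_t).
\end{equation}

\medskip\noindent
\textbf{Step 5: the private forecaster.} It remains to bound the last term of \eqref{eq:step4}. Given $\sigma$ and the whole past, the private copy receives a label in round $t$ with probability at least $q_t(\sigma)/4$. Its labels are the true losses of arm $\sigma$, so \eqref{eq:track} gives
\[
\E\sum_tq_t(\sigma)(\ell_t(\sigma)-m_t)^2\leq 4\,\E h_\sigma=\frac{4H}{n}.
\]
Condition on $(\cG_{t-1},\sigma)$, apply Jensen's inequality, and use again that $\sigma$ is uniform given $\cG_{t-1}$. This gives $\E\sum_t\sum_iq_t(i)(\ell_t(i)-\mu_t(i))^2\leq 4H$. Since $\cE_t(y,y)\leq 2\sum_iq_t(i)y(i)^2$, we get
\[
\E\sum_t\cE_t(\ell_t-\mu_t,\ell_t-\mu_t)\leq 8H .
\]
On the other hand, \eqref{eq:two} and the inequality $y\leq 2\log(1+y)$ on $[0,1]$ give
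\[
\E\sum_t\eta_t^2\,\cE_t(\ell_t,\ell_t)\leq 2\tau\,\E\sum_t\frac{v_t}{U_{t-1}}\leq 4\tau\,\E\log\frac{U_T}{U_0}\leq 4\tau^2 .
\]
By the Cauchy--Schwarz inequality, the last term of \eqref{eq:step4} is at most $\frac{\Lambda}{2}\sqrt{8H}\cdot 2\tau\leq 3\Lambda\tau\sqrt{H}$.

Now combine \eqref{eq:step3} and \eqref{eq:step4}. The terms in $A$ cancel, and $\sqrt{\tau U_0}=2\tau\Lambda n$, so
\[
R_T\leq 150\lambda\sqrt{\tau(U_0+H)}+3\Lambda\tau\sqrt{H}\leq\Lambda\tau\big(4\sqrt{H}+300\lambda n\big).
\]
This proves Theorem~\ref{th:reduction}, given Lemma~\ref{lem:temper}.

\begin{proof}[Proof of Lemma \ref{lem:temper}]
We may assume $\min_jL(j)=0$. Write $D=\eta L(i)$, $p_\beta=P_{\beta\eta}(L)$ and $Z_\beta=\sum_je^{-\beta\eta L(j)}\geq 1$. Then $p_\beta(i)=e^{-\beta D}/Z_\beta$, and $p_\beta(j)\leq 1/Z_\beta$ for all $j$. Hence $\min(p_\beta(i),p_\beta(j))\geq e^{-\beta D}p_\beta(j)$. Integrating over $\beta$ and summing over $j$,
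\begin{equation}\label{eq:degree}
nx(i)\geq\sum_j\min(x(i),x(j))\geq\int_0^1e^{-\beta D}\,d\beta\geq\frac1{1+D}.
\end{equation}
Let $\theta=1/\lambda\leq 1/2$. By \eqref{eq:degree} and the assumption on $\eta$, we have $2\eta/x(i)\leq\theta(1+D)/2$.

H\"older's inequality gives $Z_{(1-\theta)\beta}\leq n^\theta Z_\beta^{1-\theta}\leq eZ_\beta$. Therefore $p_\beta(i)\leq e^{1-\theta\beta D}p_{(1-\theta)\beta}(i)$, and the integrand in the lemma is at most
\[
e^{1+\theta\beta}\,\beta\,e^{-\theta\beta(1+D)/2}\,p_{(1-\theta)\beta}(i)\leq\frac{2\sqrt{e}\,\lambda}{1+D}\,p_{(1-\theta)\beta}(i).
\]
Here we used $\beta e^{-y\beta}\leq 1/(ey)$ with $y=\theta(1+D)/2$. Finally $\int_0^1p_{(1-\theta)\beta}(i)\,d\beta\leq x(i)/(1-\theta)\leq 2x(i)$. The lemma follows from \eqref{eq:degree} and $4\sqrt{e}<7$.
\end{proof}

\section{Codes, attainable bounds and the effective horizon}

\subsection{Proof of Theorem \ref{th:code}}

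Let $\Gamma=\{2^{-k}:1\leq k\leq\lceil\log_2T\rceil\}$. For a code $K$ and $z\in[0,1]^T$ define
\[
K^\gamma(z)=\inf_u\Big(K(u)+\#\{t:|z_t-u_t|>\gamma\}\Big),\qquad K^*(z)=\sum_{\gamma\in\Gamma}\gamma^2K^\gamma(z).
\]

\begin{lemma}\label{lem:code}
For every code $K$ there is a forecaster that $256$-tracks every $z\in[0,1]^T$ at cost $8+192K^*(z)$.
\end{lemma}

For every real $y$ we have
\begin{equation}\label{eq:dyadic}
\sum_{\gamma\in\Gamma:\ \gamma<|y|}\gamma^2\leq\tfrac43y^2 .
\end{equation}
So $K^*(z)\leq\frac13K(u)+\frac43\|z-u\|_2^2$ for every $u$, and Theorem~\ref{th:code} follows from Theorem~\ref{th:reduction} and Lemma~\ref{lem:code}. In fact we obtain it with $H=\sum_iK_i^*(\ell(i))$, a form in which descriptions at accuracy $\gamma$ are discounted by $\gamma^2$.

\begin{proof}[Proof of Lemma \ref{lem:code}]
We run weighted majority \citep{LW94} at each scale, and we combine the scales as in \citet{Lep90}. For $\gamma\in\Gamma$, give each codeword $u$ the initial weight $e^{-K(u)}$. Divide this weight by $e$ whenever a label satisfies $|y_t-u_t|>2\gamma$. In round $t$, let $I_\gamma$ be the set of points of $[0,1]$ within distance $2\gamma$ of a weighted median of the values $u_t$. Note that $I_{1/2}=[0,1]$. Intersect the intervals $I_\gamma$ in order of decreasing $\gamma$, and let $f_t$ be the midpoint of the last nonempty intersection.

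Say that scale $\gamma$ \emph{misses} in a labelled round if $y_t\notin I_\gamma$, and let $M_\gamma$ be its number of misses. In a miss at least half of the weight is penalized, so the total weight is multiplied by at most $(1+e^{-1})/2\leq e^{-1/3}$. The total weight starts at most $1$, and it is always at least the weight of any one $u$. If $u$ is penalized in round $t$, then $|z_t-u_t|>\gamma$ or $|z_t-y_t|>\gamma$. Hence
\[
M_\gamma\leq 3K^\gamma(z)+3\,\#\{t\in S:|z_t-y_t|>\gamma\}.
\]
Suppose that $\gamma$ is the largest scale that misses in round $t$. Then $y_t$ lies in all the intervals of larger scale, so $f_t$ and $y_t$ both lie in $I_{2\gamma}$, and $|f_t-y_t|\leq 8\gamma$. If no scale misses, then $|f_t-y_t|\leq 4/T$. With \eqref{eq:dyadic} we conclude that
\[
\sum_{t\in S}(f_t-y_t)^2\leq\frac{16}{T}+64\sum_{\gamma\in\Gamma}\gamma^2M_\gamma\leq 8+192K^*(z)+256\sum_{t\in S}(z_t-y_t)^2 .\qedhere
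\]
\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}}

Let $\phi$ be attainable and let $h\geq 1$. We first show that
\begin{equation}\label{eq:count}
\#\{z:\phi(z)\leq h\}\leq(T+1)^{32h}.
\end{equation}
The argument uses mistake trees, as in \citet{Lit88} and \citet{BPS09}.

Assume that the set in \eqref{eq:count} is nonempty, and consider the binary tree of the prefixes of its elements. Give the leaves rank $0$. Call a node \emph{balanced} if it has two children of the same rank, and in that case let its rank be one more than theirs. Any other internal node has a unique child of largest rank, and inherits that rank. Let $k$ be the rank of the root.

Predict the next bit by choosing a child of largest rank, with ties resolved in favor of $0$. The rank never increases along a path, and it decreases at every mistake. So each leaf is determined by a set of at most $k$ rounds, and there are at most $(T+1)^k$ leaves.

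Now generate $(z,w)$ by a random walk from the root. At a balanced node, set $w_t=1/2$ and let $z_t$ be a fair coin. At any other node, move to the child of largest rank and set $w_t=z_t$. The walk meets exactly $k$ balanced nodes. The price $w_t$ is a function of $z_1,\dots,z_{t-1}$ and is the conditional mean of $z_t$, so every strategy has expected payment $\E\sum_tw_t$. Its regret, averaged over the walk, is therefore
\[
\E\Big(\sum_t(w_t-z_t)\Big)_+=\frac14\,\E|\epsilon_1+\dots+\epsilon_k|\geq\sqrt{k/32},
\]
where the $\epsilon_j$ are independent signs and the last step is Khintchine's inequality. Since $\phi(z)\leq h$ at every leaf, we get $k\leq 32h$. This proves \eqref{eq:count}.

Grouping the sequences according to the integer part $h$ of $\phi(z)$,
\[
\sum_z(T+1)^{-65\phi(z)}\leq\sum_{h\geq 1}(T+1)^{32(h+1)-65h}\leq\sum_{h\geq 1}(T+1)^{-h}\leq 1 .
\]
Thus $65\log(T+1)\phi$, extended by $+\infty$ outside $\{0,1\}^T$, is a code. The bandit bound now follows from Theorem~\ref{th:code}.

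For the converse, apply Theorem~\ref{th:reduction} to two arms with trajectories $z$ and $w$. For $z$ use the forecaster of Lemma~\ref{lem:code}. For $w$ use the forecaster that outputs $w_t$, which tracks $w$ at cost $0$. This is allowed because the strategy needs that forecast only in round $t$, when $w_t$ has been announced. The regret is at most $C\log(T)\sqrt{1+K(z)}$, as required.

\subsection{Proof of Theorem \ref{th:horizon}}

Restricting $\cC$ to a subset of the rounds cannot increase $\Teff$, so for the upper bound it suffices to treat $S=[T]$. We use the covering theorem of \citet{ABCH97}: for $\gamma\in(0,1)$ there is a set $\cN_\gamma\subseteq[0,1]^T$ such that every $z\in\cC$ is within $\gamma$ of $\cN_\gamma$ in the supremum norm, and
\[
\log|\cN_\gamma|\leq C(1+d)\log^2(2T/\gamma),
\]
where $d$ is the largest size of a $(\gamma/4)$-shattered set. By definition $d\leq 16\Teff/\gamma^2$. Let $K(u)$ be the smallest value of $\log(|\Gamma|\,|\cN_\gamma|)$ over the $\gamma\in\Gamma$ with $u\in\cN_\gamma$, and $+\infty$ if there is none. This is a code, and every $z\in\cC$ satisfies
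\[
K^*(z)\leq\sum_{\gamma\in\Gamma}\gamma^2\log(|\Gamma|\,|\cN_\gamma|)\leq C(1+\Teff)\log^3(T).
\]
Lemma~\ref{lem:code} and Theorem~\ref{th:reduction} give the upper bound.

For the lower bound we may assume $\Teff>0$. Let $S$ be a nonempty set that is $\gamma$-shattered with witness $w$, and note that $\gamma\leq 1/2$. We claim that we may take the restriction of $\cC$ to $S$ to contain $w+\{-\gamma,\gamma\}^S$. For binary $\cC$ the restriction is all of $\{0,1\}^S$, so we can take $\gamma=1/2$ and $w_t=1/2$. For convex $\cC$, the $2^{|S|}$ shattering points $z$ satisfy $\max_z\theta\cdot(z-w)\geq\gamma\|\theta\|_1$ for every $\theta\in\R^S$. By separation, their convex hull contains the cube.

The offset $w_t$ is known and is the same for all arms. So the game on $S$ contains the binary bandit problem with horizon $|S|$, scaled by $2\gamma$. The minimax regret of that problem is at least $\frac1{20}\min(\sqrt{n|S|},|S|)$ \citep[Theorem 5.1]{ACFS02}. Hence
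\[
R(\cC,S)\geq\frac{\gamma}{10}\min\big(\sqrt{n|S|},|S|\big)\geq\frac1{10}\big(\sqrt{n\gamma^2|S|}-n\big),
\]
where the last expression is nonpositive when $|S|\leq n$. Taking the supremum over $(\gamma,S)$ completes the proof.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1997)]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{Journal of the ACM}, 44(4), 1997.

\bibitem[Auer et~al.(2002a)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Auer et~al.(2002b)]{ACG02}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1), 2002.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
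Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S.~Bubeck, M.~B. Cohen, and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits.
In \emph{ALT}, 2018. arXiv:1711.01037.

\bibitem[Bubeck et~al.(2019)]{BLLW19}
S.~Bubeck, Y.~Li, H.~Luo, and C.-Y. Wei.
Improved path-length regret bounds for bandits.
In \emph{COLT}, 2019. arXiv:1901.10604.

\bibitem[Cover(1965)]{Cov65}
T.~Cover.
Behavior of sequential predictors of binary sequences.
In \emph{Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 1965.

\bibitem[Foster et~al.(2015)]{FRS15}
D.~Foster, A.~Rakhlin, and K.~Sridharan.
Adaptive online learning. In \emph{NIPS}, 2015.

\bibitem[Gerchinovitz and Lattimore(2016)]{GL16}
S.~Gerchinovitz and T.~Lattimore.
Refined lower bounds for adversarial bandits.
In \emph{NIPS}, 2016. arXiv:1605.07416.

\bibitem[Hazan and Kale(2011)]{HK11}
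E.~Hazan and S.~Kale.
Better algorithms for benign bandits.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Koolen and van Erven(2015)]{KvE15}
W.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Lepski(1990)]{Lep90}
O.~Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and its Applications}, 35(3), 1990.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2, 1988.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2), 1994.

\bibitem[Rakhlin and Sridharan(2013)]{RS13}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences.
In \emph{COLT}, 2013. arXiv:1208.3728.

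\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem[Zhang(2026)]{Zha26}
M.~Zhang.
Toward optimal second-order path-length guarantee for adversarial multi-armed bandits.
arXiv:2608.15996, 2026.

\end{thebibliography}
\end{document}
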